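\documentclass{llncs}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{hypothesis}{Hypothesis}
\newcommand{\bpf}{\noindent{\sc Proof} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Rates for Multiple Kernel Learning without the Hilbert-Schmidt Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiple Kernel Learning without the Hilbert-Schmidt Assumption}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We analyze the standard algorithm that learns a convex combination of $p$ operator-valued kernels from $m$ examples, assuming only that the kernels are bounded in operator norm. Uniform convergence fails in this setting, and the algorithm is not uniformly stable. We prove that it generalizes nonetheless. For smooth losses, such as that of functional ridge regression, it keeps the scalar rate $\sqrt{\log p/m}$ up to powers of $\log m$. For convex Lipschitz losses the scalar rate is false. Up to logarithmic factors, the worst-case excess risk under the best regularization is
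$$\min\{p^{1/4}m^{-1/2},\ m^{-3/10}\}.$$
The lower bound and the upper bound $p^{1/4}m^{-1/2}$ hold at every sample size. The upper bound $m^{-3/10}$ holds on average over the sample sizes between $m$ and $2m$. A single kernel of large trace, combined with kernels of rank one, suffices for the lower bound.
\end{abstract}

\section{Introduction}

Learning theory has two main ways of proving that an algorithm generalizes: one bounds the complexity of the hypothesis space, and the other bounds the sensitivity of the algorithm to its data. They differ in reach when the outputs lie in an infinite-dimensional Hilbert space, as in functional regression and structured prediction. The complexity analysis of Caponnetto and De Vito~\cite{CDV} requires an operator-valued kernel~\cite{MP05a} for which $K(x,x)$ has bounded trace.\footnote{Following~\cite{AK}, we call such kernels Hilbert-Schmidt, because their evaluation maps are Hilbert-Schmidt operators.} This excludes the identity and multiplication kernels that are used in practice. Audiffren and Kadri~\cite{AK} showed that the stability method of Bousquet and Elisseeff~\cite{BE} needs only a bound on the operator norm of $K(x,x)$. Finer results have since been obtained for the identity kernel~\cite{LMMG}, and for stochastic gradient methods with general bounded kernels~\cite{YS}. In all these works the kernel is fixed in advance.

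Since the kernel encodes the relations between tasks, which are rarely known, one would rather learn it. Multiple kernel learning (MKL) minimizes the regularized empirical risk jointly over the predictor and over the convex combinations of $p$ given kernels~\cite{Lanckriet,MP05b}. It was extended to operator-valued kernels in~\cite{KRBP}, and Example~4 of~\cite{AK} names it as a reason for abandoning the Hilbert-Schmidt assumption. For scalar kernels, its main guarantee is that the number of kernels is almost free: the excess risk is of order $\sqrt{\log p/m}$~\cite{CMR,MaurerPontil}. The vector-valued versions of this bound grow with the trace of the kernels~\cite{SML,Maurer16}.

Without a bound on the trace, neither method applies. Uniform convergence can fail for a single kernel~\cite{SSSS,SK}, and the selection of kernels makes the algorithm unstable, like other sparse methods~\cite{XCM} (see Section~\ref{sec:discussion} for examples). We are not aware of a generalization bound for MKL in this setting.

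This paper determines how well the algorithm learns. Omitting logarithmic factors in $m$, our contributions are the following: \textbf{1)} for smooth convex losses, the rate $\sqrt{\log p/m}$ holds for all bounded kernels, \textbf{2)} for convex Lipschitz losses, the rate is at most $\min\{p^{1/4}m^{-1/2},(\log p/m)^{1/4}\}$ at every sample size, and at most $(\log p/m)^{3/10}$ on average over the sample size, \textbf{3)} there is a problem on which every minimizer, for every regularization parameter, has excess risk at least $\min\{p^{1/4}m^{-1/2},m^{-3/10}\}$. Thus the Hilbert-Schmidt assumption can be dropped at almost no cost when the kernel is fixed or the loss is smooth. Otherwise the dependence on $p$ changes from logarithmic to polynomial, until it saturates at the exponent $3/10$.

The upper bounds come from the fact that the MKL penalty is strongly convex modulo a simplex. Most of the sample then confines the solution to a set of small entropy, and the remaining examples act as a validation set for it. Data-dependent hypothesis sets were studied by Foster et al.~\cite{Foster}, under a uniform stability condition that we do not assume. We also use the reduction to nonnegative Bregman divergences of Carmon, Livni and Yehudayoff~\cite{CLY}, Maurey's sampling argument in the form used for margin bounds~\cite{SFBL}, the self-bounding property of smooth losses~\cite{SST}, and the monotonicity of expected optimal values in the sample size~\cite{MMW}. The lower bound builds on the overfitting examples of~\cite{SSSS,Feldman} and on the idea of storing the sample in the parameter~\cite{SSK}. The new difficulty is that each kernel of the dictionary is strongly regularized, which is exactly what defeats those examples.

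Section~\ref{sec:notation} presents the setting and the geometric lemma. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:discussion} applies the results to specific algorithms, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notations, Background and Assumptions}\label{sec:notation}

Let $\y$ be a separable real Hilbert space. Let $K_1,\dots,K_p$ be operator-valued kernels whose reproducing kernel Hilbert spaces $\h_1,\dots,\h_p$ are separable and consist of measurable $\y$-valued functions. For $f=(f_1,\dots,f_p)$ in the Hilbert direct sum $\h=\bigoplus_j\h_j$, we write
$$f(x)=\sum_j f_j(x),\qquad \|f\|=\sum_j\|f_j\|_{\h_j},\qquad \|f\|_*=\max_j\|f_j\|_{\h_j}.$$
These two norms are dual to each other. Distances in $\h$ refer to $\|\cdot\|$.

A training set $Z$ consists of i.i.d.\ observations $z=(x,y)$ with unknown law $P$. We write $P\psi$ and $P_Z\psi$ for the true and empirical means of a function $\psi$. A loss $c(z,u)$, measurable in $z$, is the cost of predicting $u\in\y$. We put $\ell(f,z)=c(z,f(x))$ and, for $\lambda>0$,
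$$R(f)=P\ell(f,\cdot),\qquad J(f)=R(f)+\lambda\|f\|^2,\qquad J_Z(f)=P_Z\ell(f,\cdot)+\lambda\|f\|^2 .$$
The MKL algorithm returns
\begin{equation}\label{eq:mkl}
f_Z\in\argmin_{f\in\h}J_Z(f).
\end{equation}
Indeed, $\|f\|^2=\min_{\theta\in\Delta}\sum_j\|f_j\|_{\h_j}^2/\theta_j$, where $\Delta$ is the probability simplex. So \eqref{eq:mkl} is the algorithm studied in~\cite{AK}, run with the kernel $\sum_j\theta_jK_j$ and optimized over $\theta\in\Delta$~\cite{MP05b}. Under the hypotheses below, minimizers exist by convexity and coercivity. They need not be unique, and $f_Z$ may be any measurable choice.

\begin{hypothesis}\label{hyp:K}
$\|K_j(x,x)\|_{op}\le1$ for all $j$ and $x$.
\end{hypothesis}

This gives $\|f(x)\|_\y\le\|f\|$. For the loss we assume one of the next two hypotheses.

\begin{hypothesis}[Lipschitz loss]\label{hyp:L}
For all $z$, $c(z,\cdot)$ is convex and $1$-Lipschitz. Moreover $c(\cdot,0)$ is integrable.
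\end{hypothesis}

\begin{hypothesis}[Smooth loss]\label{hyp:S}
For all $z$, $c(z,\cdot)$ is convex and nonnegative, its gradient is $1$-Lipschitz, and $c(z,0)\le1$.
\end{hypothesis}

We use four standard facts. First, every subgradient of $\ell(\cdot,z)$ at $f$ has the form $(K_j(\cdot,x)\nu)_j$, with $\nu$ a subgradient of $c(z,\cdot)$ at $f(x)$, and its dual norm is at most $\|\nu\|_\y$. Second, every subgradient of $R$ at $f$ equals $Pg$ for a measurable selection $g(z)\in\partial\ell(f,z)$~\cite[Theorem 2.7.2]{Clarke}. Third, a nonnegative function $\psi$ with $1$-Lipschitz gradient satisfies $\|\nabla\psi\|^2\le2\psi$, so $\sqrt\psi$ is $1$-Lipschitz. Fourth, a Hilbert-valued martingale with $M_0=0$ and increments of norm at most $b$ satisfies~\cite[Theorem 3.5]{Pinelis}
\begin{equation}\label{eq:pinelis}
\P(\|M_k\|\ge t)\le2\exp\big(-t^2/(2kb^2)\big).
\end{equation}

The next lemma replaces strong convexity. For $h\in\h$, define
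$$B_h(f)=\|f\|^2-2\ip hf+\|h\|_*^2,\qquad \Sigma_h=\{(\theta_jh_j)_j:\theta\in\Delta\}.$$
The set $\Sigma_h$ is the convex hull of $p$ points of norm at most $\|h\|_*$.

\begin{lemma}\label{lem:simplex}
For all $f,h\in\h$,
\begin{equation}\label{eq:B}
B_h(f)\ge(\|f\|-\|h\|_*)^2\qquad\text{and}\qquad B_h(f)\ge\dist(f,\Sigma_h)^2 .
\end{equation}
Let $F:\h\to\R$ be convex and continuous, $\Phi=F+\lambda\|\cdot\|^2$ and $\xi\in\partial\Phi(f^0)$. There is $h$ with $\|h\|_*=\|f^0\|$, $\ip h{f^0}=\|f^0\|^2$ and $\xi-2\lambda h\in\partial F(f^0)$. It satisfies, for all $f$,
\begin{equation}\label{eq:growth}
\Phi(f)-\Phi(f^0)-\ip\xi{f-f^0}\ge\lambda B_h(f).
\end{equation}
\end{lemma}
\bpf
The first inequality follows from $\ip hf\le\|h\|_*\|f\|$. The second is clear for $f=0$. Otherwise let $\theta_j=\|f_j\|_{\h_j}/\|f\|$. Summing over the indices with $\theta_j>0$, the Cauchy-Schwarz inequality gives
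\begin{align*}
\Big(\sum_j\|f_j-\theta_jh_j\|_{\h_j}\Big)^2&\le\sum_j\frac{\|f_j-\theta_jh_j\|_{\h_j}^2}{\theta_j}\\
&=\|f\|^2-2\ip hf+\sum_j\theta_j\|h_j\|_{\h_j}^2\le B_h(f).
\end{align*}
The existence of $h$ is the sum rule for subdifferentials. To get \eqref{eq:growth}, add $\lambda(\|f\|^2-\|f^0\|^2)$ to both sides of $F(f)-F(f^0)\ge\ip{\xi-2\lambda h}{f-f^0}$.
\epf

\section{Generalization of Multiple Kernel Learning}\label{sec:upper}

The bounds are expressed in terms of the scalar rate, inflated by logarithms:
$$\eta=\sqrt{\frac{\log(epm)\,\log^3(em)}{m}} .$$

\begin{theorem}\label{thm:upper}
There is a universal constant $A$ with the following property. Under Hypothesis~\ref{hyp:K} and for $\lambda\le1$, the inequality
\begin{equation}\label{eq:oracle}
\E R(f_Z)\le\inf_{f\in\h}\big\{R(f)+3\lambda\|f\|^2\big\}+2\lambda
\end{equation}
holds in each of these cases:
\begin{enumerate}
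\item[(a)] Hypothesis~\ref{hyp:S} holds, $Z$ has size $m$, and $\lambda\ge A\eta$;
\item[(b)] Hypothesis~\ref{hyp:L} holds, $Z$ has size $m$, and $\lambda\ge A\min\{p^{1/4}\eta,\ \eta^{1/2}\}$;
\item[(c)] Hypothesis~\ref{hyp:L} holds, the size of $Z$ is uniformly distributed on $\{m+1,\dots,2m\}$, and $\lambda\ge A\eta^{3/5}$.
\end{enumerate}
\end{theorem}

The proof takes four lemmas. Throughout this section $A\ge16$, and $a\lesssim b$ means $a\le Cb$ for a universal constant $C$ that does not depend on $A$. In all three cases
\begin{equation}\label{eq:range}
m^{-1/2}\le\eta\le\lambda/A\le1/A .
\end{equation}
All training sets below have a size $n\in[m/2,2m]$. Under Hypothesis~\ref{hyp:L} we subtract $c(z,0)$ from the loss, which affects neither $f_Z$ nor \eqref{eq:oracle}.

Fix a minimizer $f^*$ of $J$ and let $r=1+\|f^*\|$. For training sets of size $n$, put
$$V_n=\E J_Z(f_Z),\qquad G_n=\E J(f_Z)-V_n .$$
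Thus $G_n$ is the expected gap between the true and empirical risks of $f_Z$.

Apply Lemma~\ref{lem:simplex} with $F=R$, $f^0=f^*$ and $\xi=0$. It gives $h^*$ and subgradients $g(z)\in\partial\ell(f^*,z)$ with $Pg=-2\lambda h^*$. Under either hypothesis on the loss, $\|g(z)\|_*\le2r$. As in~\cite{CLY}, consider
$$D(f,z)=\ell(f,z)-\ell(f^*,z)-\ip{g(z)}{f-f^*}\ge0 .$$
With $\xi_Z=P_Zg-Pg$, we have the identities
\begin{align}
J(f)-J(f^*)&=PD(f,\cdot)+\lambda B_{h^*}(f),\label{eq:pop}\\
J_Z(f)-J_Z(f^*)&=P_ZD(f,\cdot)+\lambda B_{h^*}(f)+\ip{\xi_Z}{f-f^*}.\label{eq:emp}
\end{align}
Let $s=1$ under Hypothesis~\ref{hyp:L} and $s=2$ under Hypothesis~\ref{hyp:S}, and put $\varphi=D^{1/s}$. In both cases $\varphi(f^*,z)=0$ and
\begin{equation}\label{eq:phi}
|\varphi(f,z)-\varphi(f',z)|\le2\|f(x)-f'(x)\|_\y .
\end{equation}
Call $Z$ \emph{regular} if $\|\xi_Z\|_*\le16r\eta$, and let $\one_{reg}$ be the indicator of this event. We measure overfitting at level $\rho>0$ by
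$$\omega(\rho)=\Big(\E\Big[\one_{reg}\big(P\{\varphi(f_Z,\cdot)>5\rho\}-2P_Z\{\varphi(f_Z,\cdot)>\rho\}\big)\Big]\Big)_+\ \le1 .$$

\begin{lemma}\label{lem:reduction}
The training set is regular with probability at least $1-m^{-3}$, and then $\|f_Z\|\le3r$. Moreover,
\begin{equation}\label{eq:reduction}
0\le J(f^*)-V_n\lesssim r^2\eta,\qquad 0\le G_n\lesssim r^2\eta+\int_0^{2r}\rho^{s-1}\omega(\rho)\,d\rho .
\end{equation}
\end{lemma}
\bpf
Apply \eqref{eq:pinelis} to each block of $\xi_Z$, with $b=4r/n$. The probability that $Z$ is not regular is at most $2pe^{-4m\eta^2}\le m^{-3}$.

Since $J_Z(f_Z)\le J_Z(f^*)$, identity \eqref{eq:emp} gives
\begin{equation}\label{eq:basic}
P_ZD(f_Z,\cdot)+\lambda B_{h^*}(f_Z)\le\|\xi_Z\|_*(\|f_Z\|+r).
\end{equation}
If $Z$ is regular, then $\|\xi_Z\|_*\le\lambda r$. By \eqref{eq:B}, $(\|f_Z\|-r)_+^2\le r(\|f_Z\|+r)$, hence $\|f_Z\|\le3r$. The left side of \eqref{eq:basic} is then at most $64r^2\eta$, and by \eqref{eq:emp} so is $J_Z(f^*)-J_Z(f_Z)$.

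Comparison with $f=0$ shows that $\|f_Z\|$ and $\|f^*\|$ never exceed $1/\lambda\le\sqrt m$. The losses and penalties at these points are therefore $O(m)$, so irregular training sets contribute $O(m^{-2})$ to the expectations. As $\E J_Z(f^*)=J(f^*)$, the first part of \eqref{eq:reduction} follows, and $G_n\ge0$. By \eqref{eq:pop} we also get $G_n\lesssim r^2\eta+\E[\one_{reg}PD(f_Z,\cdot)]$.

For regular $Z$, \eqref{eq:phi} gives $\varphi(f_Z,\cdot)\le8r$. Hence
\begin{align*}
\E[\one_{reg}PD(f_Z,\cdot)]&=5^s\int_0^{2r}s\rho^{s-1}\,\E\big[\one_{reg}P\{\varphi(f_Z,\cdot)>5\rho\}\big]\,d\rho\\
&\le50\,\E[\one_{reg}P_ZD(f_Z,\cdot)]+50\int_0^{2r}\rho^{s-1}\omega(\rho)\,d\rho ,
\end{align*}
and the first term is $O(r^2\eta)$ by \eqref{eq:basic}.
\epf

To bound $\omega$, we set aside a few examples. Let $T$ be a uniformly random subset of $\{1,\dots,n\}$ of size $k$, independent of $Z$, where $1\le k\le m/2$ and $m\le n\le2m$. Let $Z'$ be obtained from $Z$ either by \emph{deleting} the examples indexed by $T$, or by \emph{replacing} them with fresh ones. In both cases the $k$ examples set aside are i.i.d.\ and independent of $Z'$. We write $P_T$ for their empirical mean.

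A finite set $\mathcal N\subset\h$ is called a \emph{$\rho$-net} of $\Q\subset\h$ if, for every $f\in\Q$, there is a random element $\tilde f$ of $\mathcal N$ such that
$$\P\big(\|\tilde f(x)-f(x)\|_\y>\rho\big)\le1/m\qquad\text{for every }x.$$
The centres of a cover of $\Q$ by balls of radius $\rho$ form such a net.

\begin{lemma}\label{lem:validation}
Let $\Q$ be a set determined by $Z'$, such that the event $f_Z\in\Q$ is measurable. If $\Q$ always has a $\rho$-net of size at most $e^H$, with $H\ge0$, then
$$\omega(\rho)\le\P(Z\text{ is regular and }f_Z\notin\Q)+\frac{2(H+1)}k+\frac3m .$$
\end{lemma}
\bpf
Condition on $Z'$ and fix a net $\mathcal N$. Let $\chi_f$ be the indicator of $\{\varphi(f,\cdot)>3\rho\}$, and let $U=\max_{f\in\mathcal N}(P\chi_f-2P_T\chi_f)_+$, with $U=0$ if $\mathcal N$ is empty. Any indicator $\chi$ satisfies $Pe^{-\chi}\le e^{-P\chi/2}$. Therefore $\E e^{kU/2}\le1+e^H$, and Jensen's inequality gives $\E U\le2(H+1)/k$.

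Let $f\in\Q$, and let $\tilde\E$ denote the expectation over $\tilde f$. By \eqref{eq:phi}, for every $z$,
$$\one\{\varphi(f,z)>5\rho\}-\frac1m\le\tilde\E\chi_{\tilde f}(z)\le\one\{\varphi(f,z)>\rho\}+\frac1m .$$
Thus $P\{\varphi(f,\cdot)>5\rho\}-2P_T\{\varphi(f,\cdot)>\rho\}\le U+3/m$ for all $f\in\Q$ simultaneously. For $f\notin\Q$ the left side is at most $1$. Take $f=f_Z$, multiply by $\one_{reg}$ and take expectations. Since $T$ is independent of $Z$, $P_T$ may then be replaced by $P_Z$.
\epf

We apply this lemma twice. The first application takes for $\Q$ the approximate minimizers of $J_{Z'}$.

\begin{lemma}\label{lem:energy}
For $0<\rho\le2r$ and $1\le k\le m/2$,
$$\omega(\rho)\lesssim\frac1{\rho^2}\left(\frac{r^2\log(ep)\log(em)}k+\frac1\lambda\min\Big\{\frac knG_n,\ V_n-V_{n-k}\Big\}\right).$$
\end{lemma}
\bpf
Let $\mathcal E=\E[J_{Z'}(f_Z)-\min J_{Z'}]\ge0$. Under replacement, $\E J_{Z'}(f_Z)=V_n+\frac knG_n$ and $\E\min J_{Z'}=V_n$, so $\mathcal E=\frac knG_n$. Under deletion, $\E J_{Z'}(f_Z)=V_n$, so $\mathcal E=V_n-V_{n-k}$. We use whichever gives the smaller value.

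Let $\Q=\{f:J_{Z'}(f)\le\min J_{Z'}+\lambda\rho^2/4\}$ if $Z'$ is regular, and $\Q=\emptyset$ otherwise. By Markov's inequality,
$$\P(f_Z\notin\Q)\le m^{-3}+\frac{4\mathcal E}{\lambda\rho^2}.$$
Suppose that $Z'$ is regular, and apply Lemma~\ref{lem:simplex} to $J_{Z'}$ at $f_{Z'}$ with $\xi=0$. It gives $h$ with $\|h\|_*\le3r$, such that every $f\in\Q$ is within $\rho/2$ of a point $\bar f=(\theta_jh_j)_j$ of $\Sigma_h$. Let $\tilde f$ be the average of $N$ independent vertices of $\Sigma_h$, drawn with probabilities $\theta$. By \eqref{eq:pinelis}, for each $x$,
$$\P\big(\|\tilde f(x)-\bar f(x)\|_\y>\rho/2\big)\le2\exp\big(-N\rho^2/(288r^2)\big).$$
This is at most $1/m$ for $N=\lceil288r^2\log(2m)/\rho^2\rceil$. The averages of $N$ vertices, of which there are at most $p^N$, thus form a $\rho$-net of $\Q$. Lemma~\ref{lem:validation} concludes; the terms of order $1/m$ are absorbed because $k\le m$ and $\rho\le2r$.
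\epf

The second application uses approximate stationary points. It yields an entropy that is linear in $p$, but valid down to a much finer scale.

\begin{lemma}\label{lem:stationary}
Under Hypothesis~\ref{hyp:L}, for $n=m$ and $r/m\le\rho\le2r$,
$$\omega(\rho)\lesssim\frac{p\,\eta^4}{\lambda^2\rho^2}+p\,\eta^2 .$$
\end{lemma}
\bpf
Let
$$k=\Big\lfloor\min\Big\{\frac m2,\ \frac{\lambda^2m^2\rho^2}{2^{19}\log(2pm)}\Big\}\Big\rfloor,\qquad\zeta=\frac{\sqrt{32k\log(2pm)}}m,$$
so that $128\zeta/\lambda\le\rho$. If $k=0$ the claim follows from $\omega\le1$. Otherwise let $Z'$ be obtained by deletion, and let\footnote{The second condition means that $J_{Z'}(f')\ge J_{Z'}(f)-\zeta\|f'-f\|$ for all $f'$ in a countable dense set, so it is measurable.}
$$\Q=\{f:\ \|f\|\le3r,\ \text{and }\|\xi\|_*\le\zeta\text{ for some }\xi\in\partial J_{Z'}(f)\}.$$

We first show that $f_Z$ usually belongs to $\Q$. Fix a regular $Z$. By optimality there are $g_i\in\partial\ell(f_Z,z_i)$, with $\|g_i\|_*\le1$, whose mean $\bar g$ satisfies $-\bar g\in\partial(\lambda\|\cdot\|^2)(f_Z)$. Consequently
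$$\xi=\frac1{m-k}\sum_{i\notin T}g_i-\bar g\ \in\ \partial J_{Z'}(f_Z).$$
If the elements of $T$ are removed one at a time in random order, the mean of the remaining $g_i$ is a martingale. In each block its increments have norm at most $4/m$. By \eqref{eq:pinelis} and a union bound over the blocks, $\|\xi\|_*\le\zeta$ with probability at least $1-1/m$.

We now cover $\Q$. Let $\mathcal U\subset\Q$ be nonempty with diameter at most $\delta$, where $\delta\ge\rho$. Choose $f^0\in\mathcal U$ and a subgradient $\xi^0$ at $f^0$ with $\|\xi^0\|_*\le\zeta$, and take $h$ from Lemma~\ref{lem:simplex}. Any $f\in\mathcal U$ has a subgradient $\xi$ with $\|\xi\|_*\le\zeta$, so
$$\lambda\dist(f,\Sigma_h)^2\le J_{Z'}(f)-J_{Z'}(f^0)-\ip{\xi^0}{f-f^0}\le\ip{\xi-\xi^0}{f-f^0}\le2\zeta\delta .$$
Hence $\dist(f,\Sigma_h)\le\delta/8$. The nearest points in $\Sigma_h$ to the elements of $\mathcal U$ form a set of diameter at most $2\delta$, in a normed space of dimension at most $p$. By the volume argument, this set is covered by $33^p$ balls of radius $\delta/8$. So $\mathcal U$ is a union of at most $33^p$ sets of diameter at most $\delta/2$.

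Start from $\mathcal U=\Q$ and $\delta=6r$, and iterate. After at most $\lceil\log_2(6m)\rceil$ rounds all diameters are at most $\rho$. This gives a $\rho$-net with $H\lesssim p\log(em)$, and Lemma~\ref{lem:validation} yields
$$\omega(\rho)\lesssim p\log(em)\Big(\frac{\log(2pm)}{\lambda^2m^2\rho^2}+\frac1m\Big),$$
which implies the claim.
\epf

{\noindent{\sc Proof of Theorem \ref{thm:upper}} : }
Let $G=G_m$ in cases (a) and (b), and $G=\frac1m\sum_{n=m+1}^{2m}G_n$ in case (c). Put $Y=r^2+G/\lambda$, which is finite and at least $1$. It is enough to prove
\begin{equation}\label{eq:goal}
G\lesssim\lambda Y/A .
\end{equation}
Indeed, for $A$ large enough this gives $G\le\lambda r^2/2$. Since $V_n\le J(f^*)$, we then have $\E R(f_Z)\le J(f^*)+\lambda r^2/2$. For any $f$, \eqref{eq:pop} and \eqref{eq:B} give $J(f^*)\le J(f)-\lambda(\|f\|-\|f^*\|)^2$. Also $r^2/2\le(1+\|f\|)^2+(\|f\|-\|f^*\|)^2$. Hence $\E R(f_Z)\le J(f)+\lambda(1+\|f\|)^2$, which implies \eqref{eq:oracle}.

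In cases (a) and (b), Lemma~\ref{lem:energy} with $k=\lceil m\eta/\log(em)\rceil$ and the first term of the minimum gives
\begin{equation}\label{eq:tail}
\omega(\rho)\lesssim\frac{\eta Y}{\rho^2\log(em)} .
\end{equation}
We will repeatedly use $\int_0^\infty\min\{a,b/\rho^2\}\,d\rho=2\sqrt{ab}$.

\smallskip\noindent\emph{Case (a).} Here $s=2$. Use $\omega\le1$ for $\rho\le r/\sqrt m$, and \eqref{eq:tail} for larger $\rho$. By \eqref{eq:reduction},
$$G\lesssim r^2\eta+\frac{r^2}m+\eta Y\,\frac{\log(2\sqrt m)}{\log(em)}\lesssim\eta Y\le\frac{\lambda Y}A .$$

\noindent\emph{Case (b).} Here $s=1$. If $p\eta^2\ge1$, then $\lambda\ge A\sqrt\eta$, and \eqref{eq:tail} gives $G\lesssim r^2\eta+\sqrt{\eta Y}\lesssim\lambda Y/A$. If $p\eta^2<1$, then $\sqrt p\,\eta^2\le\lambda^2/A^2$. Combining \eqref{eq:tail} with Lemma~\ref{lem:stationary}, we have for $\rho\ge r/m$
$$\omega(\rho)\lesssim\min\Big\{1,\frac{p\eta^4}{\lambda^2\rho^2}\Big\}+\min\Big\{p\eta^2,\frac{\eta Y}{\rho^2}\Big\}.$$
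Therefore
$$G\lesssim r^2\eta+\frac rm+\frac{\sqrt p\,\eta^2}\lambda+\sqrt{p\eta^3Y}.$$
This implies \eqref{eq:goal}, because $p\eta^3=(\sqrt p\,\eta)(\sqrt p\,\eta^2)\le\lambda^2/A^2$.

\smallskip\noindent\emph{Case (c).} The values $V_n$ lie in an interval of length $O(r^2\eta)$, so their increments are small on average. By \eqref{eq:reduction},
$$\frac1m\sum_{n=m+1}^{2m}(V_n-V_{n-k})=\frac1m\sum_{i=0}^{k-1}(V_{2m-i}-V_{m-i})\lesssim\frac km\,r^2\eta .$$
Lemma~\ref{lem:energy}, with the second term of the minimum, and \eqref{eq:reduction} give
$$G_n\lesssim r^2\eta+\Big(\frac{r^2m\eta^2}k+\frac{V_n-V_{n-k}}\lambda\Big)^{1/2}.$$
Take $k=\lceil m\sqrt{\eta\lambda}\,\rceil$, which is at most $m/2$ by \eqref{eq:range}. Averaging over $n$ and using the concavity of the square root, we obtain
$$G\lesssim r^2\eta+r\Big(\frac{m\eta^2}k+\frac{k\eta}{\lambda m}\Big)^{1/2}\lesssim r^2\eta+r\,\eta^{3/4}\lambda^{-1/4}.$$
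Since $\eta^{3/4}\le(\lambda/A)^{5/4}$, \eqref{eq:goal} follows.
\epf

\section{Optimality of the Rates for Lipschitz Losses}\label{sec:lower}

We now show that the factor $p^{1/4}$ and the exponent $3/10$ are real. No choice of $\lambda$ avoids them, even one made with knowledge of both $Z$ and $P$.

\begin{theorem}\label{thm:lower}
There is a universal constant $A'$ such that, for $m\ge A'$ and $p\ge A'\log^3m$, there are $p$ kernels satisfying Hypothesis~\ref{hyp:K}, a loss satisfying Hypothesis~\ref{hyp:L} and a law $P$ with the following property. For every sample size $n\in[m,2m]$, with probability at least $1-4/m$, for all $\lambda>0$ and all minimizers $f_Z$ of $J_Z$,
$$R(f_Z)-\min_{\|f\|\le1}R(f)\ \ge\ \frac1{A'}\min\Big\{\Big(\frac p{\log m}\Big)^{1/4}m^{-1/2},\ (m\log m)^{-3/10}\Big\}.$$
One kernel is a multiple of a fixed orthogonal projection. The spaces of all the others have dimension at most one.
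\end{theorem}

In the construction, linear terms of the loss make the minimizer record a summary $y_\sigma$ of the training set. The penalty is curved on the large block, so we store there only a Lipschitz function of this summary. The one-dimensional blocks lie on a flat face of the penalty, so they can store an arbitrary label. We choose the label to distinguish training sets whose summaries are close. Together these data identify the training set with a margin $\ep$, and the loss charges this margin on every unseen example.

\medskip
\bpf
We first allow the kernels, the Lipschitz constant and the norm of the comparator to be bounded by universal constants, and we rescale at the end. Norms of finite-dimensional vectors are Euclidean unless indicated otherwise, while $\|f\|$ remains the MKL norm.

\smallskip\noindent\textbf{Parameters.} Put $L=8\log m$, $N=m^3$, $q=\lfloor\min\{p,m/L\}/5\rfloor$ and
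$$\ep=\alpha\min\{(q/L)^{1/4}m^{-1/2},\ (mL)^{-3/10}\},\qquad d=\lfloor\min\{q,\ep^{-2}\}\rfloor,\qquad\gamma=\frac{\sqrt{L/m}}\ep .$$
Here $\alpha$ is a small universal constant, and $A'$ is then chosen large enough to ensure $\ep\le1/3$, $\gamma\le1$ and $L\le d/16$. For large $m$, $\ep$ has the order of the minimum in the theorem.

There is a matrix $M\in\{\pm1\}^{q\times N}$ such that
\begin{equation}\label{eq:rip}
\|Mv\|^2\ge\frac q2\|v\|^2\quad\text{whenever $v$ has at most $\alpha_0q/L$ nonzero entries,}
\end{equation}
where $\alpha_0>0$ is universal. This is the restricted isometry property of random sign matrices~\cite[Theorem 5.2]{BDDW}. We require $4\alpha^4\le\alpha_0$.

\smallskip\noindent\textbf{The distribution.} An observation $z$, which serves as both input and label, is uniform on the signed basis vectors $\{\pm e_1,\dots,\pm e_N\}$ of $\R^N$. Call $\sigma\in\{0,\pm1\}^N$ \emph{good} if its number $|\sigma|$ of nonzero entries lies in $[m,2m]$ and $\|M\sigma\|_\infty\le\sqrt{mL}$.

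The sum $\sigma=\sum_iz_i$ of a training set of size $n$ is good and has $|\sigma|=n$, with probability at least $1-4/m$. Indeed, two observations share a coordinate with probability at most $2/m$. By Hoeffding's inequality, the bound on $M\sigma$ fails with probability at most $2qe^{-L/4}\le2/m$.

Let $\mathcal S$ consist of the good vectors and of $0$. For good $\sigma$ define
$$v_\sigma=\frac\sigma{\ep|\sigma|},\qquad b_\sigma=\sqrt{\frac mL}\,\frac{M\sigma}{|\sigma|},\qquad y_\sigma=\big(v_\sigma,\ \sqrt{\gamma/q}\;b_\sigma\big),$$
and let these vectors be zero for $\sigma=0$. Then $\|v_\sigma\|\le1$, $b_\sigma\in[-1,1]^q$ and $\|y_\sigma\|^2\le2$. The map $\sigma\mapsto y_\sigma$ is injective on $\mathcal S$.

\smallskip\noindent\textbf{The labels.} We claim that there are vectors $a_\sigma\in\{\pm1\}^d$ such that, for distinct $\sigma,\sigma'\in\mathcal S$,
\begin{equation}\label{eq:label}
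\|y_\sigma-y_{\sigma'}\|>\ep\qquad\text{or}\qquad\ip{a_\sigma}{a_{\sigma'}}\le d/2 .
\end{equation}
Suppose that $|\sigma|=|\sigma'|\neq0$ and $\|y_\sigma-y_{\sigma'}\|\le\ep$. The first component of $y$ gives $\|\sigma-\sigma'\|^2\le4\ep^4m^2\le4\alpha^4q/L$. Since $\sigma-\sigma'$ has integer entries, \eqref{eq:rip} applies to it. The second component then gives $\ep^2\ge\gamma\|\sigma-\sigma'\|^2/(8Lm)$. So $\sigma$ and $\sigma'$ differ in at most
$$\tau=\min\{4\ep^4m^2,\ 8\ep^3m^{3/2}L^{1/2}\}$$
coordinates. By the choice of $\ep$, we have $\tau L\le\min\{4\alpha^4q,\ 8\alpha^5\ep^{-2}\}\le d/16$ for small $\alpha$.

Colour $\mathcal S$ greedily, with a separate palette for each value of $|\sigma|$, so that vectors differing in at most $\tau$ coordinates get distinct colours. This needs at most
$$(m+2)(2N+1)^\tau\le e^{(\tau+1)L}\le e^{d/8}$$
colours. By Hoeffding's inequality, a maximal subset of $\{\pm1\}^d$ with pairwise inner products at most $d/2$ has at least $e^{d/8}$ elements. Assigning these elements to the colours proves \eqref{eq:label}.

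\smallskip\noindent\textbf{The planted solutions.} The Gaussian kernel is positive definite, so there are unit vectors $u_\sigma\in\R^{\mathcal S}$ with
$$\ip{u_\sigma}{u_{\sigma'}}=\exp(-\|y_\sigma-y_{\sigma'}\|^2/\ep^2).$$
The vectors $w_\sigma'=(v_\sigma,\frac12\|y_\sigma\|^2,\ep u_\sigma)$ satisfy $\|w'_\sigma\|^2\le3$ and $\|w'_\sigma-w'_{\sigma'}\|^2\le(1+2+2)\|y_\sigma-y_{\sigma'}\|^2$. Append the coordinate $(6-\|w'_\sigma\|^2)^{1/2}$, which is a $1$-Lipschitz function of $w'_\sigma$ on the ball of radius $\sqrt3$. The resulting vectors $w_\sigma$ satisfy
\begin{equation}\label{eq:w}
\|w_\sigma\|^2=6,\qquad\|w_\sigma-w_{\sigma'}\|^2\le10\|y_\sigma-y_{\sigma'}\|^2 .
\end{equation}
With $\one$ the all-ones vector, define also
$$\theta_\sigma=\Big(\frac{\one+b_\sigma}{2q},\ \frac{\one-b_\sigma}{2q},\ \frac{\one+a_\sigma}{2d},\ \frac{\one-a_\sigma}{2d}\Big)\in\R^{2q+2d}.$$
Its entries are nonnegative and sum to $2$.

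\smallskip\noindent\textbf{The kernels and the loss.} A predictor is a triple $f=(w,\theta,t)$. Here $w=(w^1,w^2,w^3,w^4)$ and $\theta=(\theta^1,\theta^2,\theta^3,\theta^4)$ range over the Euclidean spaces containing $w_\sigma$ and $\theta_\sigma$, and $t\in\R$. Let
$$\iota(f)=(w,\theta,\ip\one\theta),\qquad f(z)=\big(\iota(f),\ \ip{Mz}{\theta^1-\theta^2},\ t\big).$$
The vector $w$ forms one block, whose kernel is a constant orthogonal projection. Each coordinate of $(\theta,t)$ forms a one-dimensional block, whose kernel has $\|K_j(z,z)\|_{op}\le3$. There are $2q+2d+2\le p$ blocks, and we complete the dictionary with zero kernels. Thus $\|f\|=\|w\|+\|\theta\|_1+|t|$.

Write $\iota_\sigma=(w_\sigma,\theta_\sigma,2)$. Let $W$ be the convex hull of all the $\iota_\sigma$, $\sigma\in\mathcal S$. Let $W_z\subset W$ be the convex hull of those with $\sigma=0$ or $\ip\sigma z=1$. With Euclidean distances, define
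\begin{align*}
l_z(f)&=\ep w^2-\ip z{w^1}-\ip{Mz}{\theta^1-\theta^2},\\
\ell(f,z)&=l_z(f)+3\dist(\iota(f),W_z)+\frac\ep{50}(1-t)_+ .
\end{align*}
Superscripts on $w$ and $\theta$ denote components, so $l_z$ is linear. The loss is a convex and $5$-Lipschitz function of the output $f(z)$.

The observation $z$ is centered, and the component $w^2$ is nonnegative on $W_z$. Therefore
\begin{equation}\label{eq:risk}
R(f)\ge2\,\E_z\dist(\iota(f),W_z)+\frac\ep{50}(1-t)_+ .
\end{equation}
The predictor $(w_0,\theta_0,1)$ has zero risk and norm $\sqrt6+3\le6$.

\smallskip\noindent\textbf{Large $\lambda$.} Every minimizer of $J_Z$ has $t\in[0,1]$. If $\lambda\ge\ep/50$, then $t\le1/2$. Otherwise, decreasing $t$ would lower the penalty at rate $2\lambda\|f\|>\ep/50$ and raise the loss at rate at most $\ep/50$. By \eqref{eq:risk}, $R(f_Z)\ge\ep/100$.

\smallskip\noindent\textbf{Small $\lambda$.} Let $\lambda<\ep/50$, and suppose that the sum $\sigma$ of the training set is good with $|\sigma|=n$. Let $f=(w,\theta,t)$ be a minimizer of $J_Z$. We show that $\iota(f)=\iota_\sigma$.

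For $\sigma'\in\mathcal S$ put $f_{\sigma'}=(w_{\sigma'},\theta_{\sigma'},t)$. The definitions give
\begin{equation}\label{eq:force}
P_Zl_z(f_{\sigma'})=\ep\Big(\frac12\|y_{\sigma'}\|^2-\ip{y_\sigma}{y_{\sigma'}}\Big).
\end{equation}
Let $\mu=2\lambda\|f_\sigma\|\le11\lambda$, and consider the linear functional of $\iota(f)$
$$\Lambda(\iota(f))=P_Zl_z(f)+\mu\Big(\frac{\ip{w_\sigma}w}{\sqrt6}+\ip\one\theta\Big),$$
in which $\ip\one\theta$ is read from the last coordinate of $\iota(f)$. Its Euclidean norm is at most $2\ep+\sqrt{2qL/m}+2\mu\le2$. By \eqref{eq:force} and \eqref{eq:w}, for $\sigma'\ne\sigma$,
\begin{align}
\Lambda(\iota_{\sigma'}-\iota_\sigma)&=\frac\ep2\|y_\sigma-y_{\sigma'}\|^2-\frac\mu{2\sqrt6}\|w_\sigma-w_{\sigma'}\|^2\nonumber\\
&\ge\Big(\frac\ep2-23\lambda\Big)\|y_\sigma-y_{\sigma'}\|^2>0 .\label{eq:vertex}
\end{align}
In particular, $\Lambda(\iota(f)-\iota_\sigma)\ge-2\dist(\iota(f),W)$.

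The second term of $\Lambda$ is a subgradient of the penalty at $f_\sigma$, with $t$ held fixed. Moreover $\iota_\sigma\in W_z$ for every $z$ in the training set. Hence
$$0\ge J_Z(f)-J_Z(f_\sigma)\ge\Lambda(\iota(f)-\iota_\sigma)+3\dist(\iota(f),W)\ge\dist(\iota(f),W).$$
So $\iota(f)\in W$ and $\Lambda(\iota(f)-\iota_\sigma)\le0$. By \eqref{eq:vertex}, this forces $\iota(f)=\iota_\sigma$.

It remains to bound the risk of this point from below. The linear functional $\Psi=\ip{u_\sigma}{w^3}+d^{-1/2}\ip{a_\sigma}{\theta^3-\theta^4}$ has norm $\sqrt3$. For $\sigma'\ne\sigma$,
$$\Psi(\iota_\sigma-\iota_{\sigma'})=\ep\Big(1-e^{-\|y_\sigma-y_{\sigma'}\|^2/\ep^2}\Big)+\frac1{\sqrt d}\Big(1-\frac{\ip{a_\sigma}{a_{\sigma'}}}d\Big)\ge\frac\ep2 .$$
Here both terms are nonnegative, and by \eqref{eq:label} and $d\le\ep^{-2}$ one of them is at least $\ep/2$. If $z$ is not in the training set, then $W_z$ is a convex hull of points $\iota_{\sigma'}$ with $\sigma'\ne\sigma$, so $\dist(\iota_\sigma,W_z)\ge\ep/4$. Such $z$ have probability at least $1/2$, and \eqref{eq:risk} gives $R(f)\ge\ep/4$.

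\smallskip\noindent\textbf{Rescaling.} Divide the kernels by $3$, and replace the loss $c(z,u)$ by $c(z,6\sqrt3\,u)/100$. Hypotheses~\ref{hyp:K} and~\ref{hyp:L} now hold. The correspondence $f\mapsto f/(6\sqrt3)$ divides MKL norms by $6$ and risks by $100$. It maps minimizers to minimizers, after $\lambda$ is multiplied by a constant. The comparator now lies in the unit ball, and the excess risk is at least $10^{-4}\ep$.
\epf

\begin{remark}
The loss can be made nonnegative, as is assumed in~\cite{AK}. Before rescaling, replace $c$ by $(c+18)_+$. This equals $c+18$ for predictors of norm at most $6$, and is no smaller elsewhere. On the event considered, all minimizers have norm at most $6$: we proved it for small $\lambda$, and the norm of a minimizer does not increase with $\lambda$. So the minimizers and their excess risks are unchanged.
\end{remark}

Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

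\begin{corollary}
Let $m\ge A'$ and $p\ge A'\log^3m$. Consider the supremum of $\E R(f_Z)-\min_{\|f\|\le1}R(f)$ over the problems satisfying Hypotheses~\ref{hyp:K} and~\ref{hyp:L}, for the best $\lambda$. Up to powers of $\log(pm)$, it equals
\begin{enumerate}
\item $p^{1/4}m^{-1/2}$, if the sample size is $m$ and $p\le m^{4/5}$;
\item $\min\{p^{1/4}m^{-1/2},m^{-3/10}\}$, if the sample size is uniform on $\{m+1,\dots,2m\}$.
\end{enumerate}
\end{corollary}
\bpf
The lower bounds follow from Theorem~\ref{thm:lower}, since by \eqref{eq:risk} the excess risk in its construction is never negative. For the upper bounds, take the smallest $\lambda$ allowed by Theorem~\ref{thm:upper}. In the second statement, use either case (c), or case (b) at each sample size. If this $\lambda$ exceeds $1$, take $\lambda=1$ instead; then $\|f_Z\|\le1$ and the excess risk is at most $2$.
\epf

\section{Discussion and Examples}\label{sec:discussion}

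The three algorithms treated in~\cite{AK} can all be run with a learned kernel.

\medskip\noindent
\textbf{Functional ridge regression and multi-task logistic regression.} If $\|y\|_\y\le1$, the losses $\frac12\|y-u\|_\y^2$ and $\log(1+e^{-\ip yu})$ satisfy Hypothesis~\ref{hyp:S}. The first gives the $\ell_1$ case of the algorithm of~\cite{KRBP}. By Theorem~\ref{thm:upper}(a), both have excess risk $O(\eta)$ with respect to the unit ball. The dictionary may contain identity kernels, multiplication kernels and their normalized sums, and it may have $\exp(m^{1-\delta})$ elements, for any $\delta>0$, without loss of consistency.

\medskip\noindent
\textbf{Vector-valued support vector regression.} The loss $(\|y-u\|_\y-\epsilon)_+$ satisfies Hypothesis~\ref{hyp:L} as soon as $\E\|y\|_\y<\infty$. Cases (b) and (c) apply, and give consistency for dictionaries of the same size.

\medskip\noindent
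\textbf{Nonsparse kernel learning.} The slow rate belongs to the algorithm \eqref{eq:mkl}, and a known modification avoids it. Replace $\|f\|$ by the $\ell_\nu$ norm $\|f\|_\nu$ of the block norms~\cite{Kloft}, with $\nu=1+1/\log(ep)$. Then $\|f\|_\nu\le\|f\|\le e\|f\|_\nu$, and $\|\cdot\|_\nu^2$ is strongly convex with modulus of order $1/\log(ep)$~\cite{KST}. The argument of~\cite{BE,AK} gives uniform stability of order $\log(ep)/(\lambda m)$, hence the rate $\sqrt{\log(ep)/m}$ for Lipschitz losses. For scalar kernels, both penalties achieve this rate. For general bounded kernels, Theorem~\ref{thm:lower} separates them by a factor $m^{1/5}$ up to logarithms, although the two norms differ by at most a factor $e$.

\medskip
The last two examples show why Theorem~\ref{thm:upper} does not follow from either classical method.

\begin{example}[No uniform convergence]
This is the example of~\cite{SSSS}, written with a multiplication kernel. Let $\y=\ell_2$, let $x\in\{0,1\}^{\mathbb N}$ have independent fair coordinates, and let $K(x,x')$ multiply coordinate $i$ by $x_ix_i'$. Take $y=0$ and the loss $\frac12\|y-u\|_\y^2$. Almost surely, some coordinate $i$ vanishes on the whole training set. The function $x\mapsto x_ie_i$ then has norm $1$, empirical risk $0$ and risk $1/4$.
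\end{example}

\begin{example}[No uniform stability]
Let $\y=\R^2$, let $K_j$ be the projection on $e_j$ for $j=1,2$, and let $\lambda=1$. Take labels $y\in\{e_1,e_2\}$ and the loss $(1-\ip yu)_+$. If $e_j$ has empirical frequency $\pi>1/2$, then $f_Z=\pi e_j/2$. For every odd $m$, replacing one example can reverse the majority and change the loss by at least $1/4$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Multiple kernel learning generalizes under a bound on the operator norm of the kernels alone. With smooth losses it essentially keeps its scalar rate. With Lipschitz losses its worst-case rate is $\min\{p^{1/4}m^{-1/2},m^{-3/10}\}$ up to logarithms, the second term being established on average over the sample size.

Two questions remain open. At one prescribed sample size and for $p>m^{4/5}$, our bounds leave the rate between $m^{-3/10}$ and $\min\{p,m\}^{1/4}m^{-1/2}$. Also, the lower bound uses a loss built for the purpose, and we do not know the exact rate for the $\epsilon$-insensitive loss.

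\end{document}
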